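# A Short Proof of the APX-hardness of Modularity Clustering on Dense Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Modularity clustering* asks for a partition of a graph into communities that contain as many edges as possible beyond what the degrees predict. DasGupta and Desai [5] proved that this problem is NP-hard to approximate within some factor $1+\varepsilon$ on $(n-4)$-regular graphs, whether or not the number of clusters is bounded. Their proof needs a long case analysis and a particular numerical gap for maximum independent set.

We give a proof from MAX-CUT that consists of one identity and one short inequality. It raises $\varepsilon$ from about $0.0006$ to $0.017$, and after padding it works from any constant gap for MAX-CUT on $3$-regular graphs. Separately, we obtain both logarithmic approximations of [5] for sparse undirected graphs from a single short argument.

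## 1. Introduction

A common way to find communities in a biological or social network is to compare it with a random network that has the same expected degrees. A set of nodes is a good community if it spans more edges than this *null model* predicts. The modularity of Newman and Girvan [9] measures the total excess over a partition. This paper gives a simpler account of why that quantity is hard to maximize, even approximately.

### 1.1. The Basic Setup

Graphs are simple and undirected, and they are unweighted outside Section 4. Let $G=(V,E)$ have $n$ nodes, $m\ge1$ edges, degrees $d_v$ and adjacency matrix $[a_{u,v}]$. The modularities of a cluster $C\subseteq V$ and of a partition $\mathcal S$ of $V$ are

$$
\mathsf M(C)=\frac1{2m}\sum_{u,v\in C}\Big(a_{u,v}-\frac{d_ud_v}{2m}\Big),
\qquad
\mathsf M(\mathcal S)=\sum_{C\in\mathcal S}\mathsf M(C).
$$

The first sum runs over ordered pairs and includes $u=v$.

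The *$k$-clustering problem* is to maximize $\mathsf M(\mathcal S)$ over partitions into at most $k$ clusters. Its optimum is $\mathsf{OPT}_k$, and $\mathsf{OPT}=\mathsf{OPT}_n$ is the unrestricted optimum. The case $k=1$ has only one solution, so we always take $k\ge2$. We allow $k$ to depend on $n$.

### 1.2. Brief History of the Problem

Brandes et al. [3] showed that exact modularity maximization is NP-hard. DasGupta and Desai [5] proved APX-hardness on complements of $3$-regular graphs, and gave logarithmic approximations under degree bounds. Dinh, Li and Thai [6] later excluded every constant approximation factor for weighted graphs and multigraphs. Their instances rely on weights or parallel edges, so they do not yield the theorem of [5] on simple regular graphs. The original proof is the only one of that theorem known to us.

### 1.3. Informal Summary of the Results

**Hardness.** Suppose that a maximum cut of a $3$-regular graph misses a fraction $\eta\le 1/4$ of the edges. We show that the complement of this graph satisfies

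$$
1-3\eta\;\le\;(n-4)\,\mathsf{OPT}_k\;\le\;1-3\eta+2\eta^2
\qquad\text{for every }k\ge2. \tag{1}
$$

The hardness theorem (Theorem 3.1) then follows from the hardness of MAX-CUT. Sections 2 and 3 contain the whole proof and use no result of [5].

**Approximation.** Section 4, which is independent of the rest, gives a logarithmic approximation whenever the maximum weighted degree is at most $\sqrt m/4$.

### 1.4. Comments on the Proofs

**Why the proof is shorter.** For a $3$-regular graph with independence number $(\frac12-\theta)n$, the lower and upper bounds in [5] on $(n-4)\mathsf{OPT}$ are $1-6\theta+8\theta^2$ and $1-4\theta$. They differ at first order, so only a sufficiently strong gap survives the reduction. The upper bound takes four lemmas, a corollary, and nested cases on the number and sizes of the clusters.

Here a cluster is measured by the number of edges that leave it. One estimate then covers clusters of all sizes, and the two bounds in (1) agree to first order.

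**Relationship to earlier ideas.** Complements of $3$-regular graphs are the instances used in [5]. That paper also uses the cut form of $\mathsf M(C)$, and observes that at most three clusters of such an instance can contribute positively.

Complementing a MAX-CUT instance goes back to the work of Garey, Johnson and Stockmeyer on bisection [7]. MAX-CUT is also the source problem for the multigraph result of [6]. Its $3$-regular case has been used to prove exact NP-hardness for conductance [10] and for a variant of modularity density [11]. The latter paper also proves a related single-cluster problem NP-hard on $(n-4)$-regular graphs. What we add is the bound (1), which holds for any number of clusters.

## 2. A Basic Identity for Complements of 3-regular Graphs

Let $H=(V,F)$ be a $3$-regular graph on $n>4$ nodes, and let $G$ be its complement, which is $(n-4)$-regular. Modularity always refers to $G$, and cuts always refer to $H$. For $C\subseteq V$, let $\operatorname{cut}(C)$ be the number of edges of $H$ between $C$ and $V\setminus C$. Put

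$$
r(C)=\frac{\operatorname{cut}(C)}{3n/2},\qquad \rho(H)=\max_{C\subseteq V}r(C).
$$

Thus $\rho(H)$ is the fraction of edges in a maximum cut.

**Lemma 2.1.** *If $|C|=tn$, then*

$$
2(n-4)\,\mathsf M(C)=3\,r(C)-2+2(1-2t)^2. \tag{2}
$$

*Proof.* Each row of the matrix $[a_{u,v}-d_ud_v/2m]$ sums to zero. Also $2m=n(n-4)$ and $d_ud_v/2m=1-4/n$. Hence

$$
n(n-4)\,\mathsf M(C)=\sum_{u\in C,\ v\notin C}\Big(1-a_{u,v}-\frac4n\Big)=\operatorname{cut}(C)-4t(1-t)\,n. \tag{3}
$$

Multiplying by $2/n$ gives (2). ∎

## 3. APX-hardness for Dense Graphs

**Theorem 3.1.** *For every $k\ge 2$, and also when the number of clusters is unrestricted, approximating the maximum modularity of an $(n-4)$-regular graph within a factor of $1.017$ is NP-hard.*

We reduce from MAX-CUT on $3$-regular graphs.

**Theorem 3.2** (Berman and Karpinski [2]; restated in [8, Theorem 8]). *For every $0<\gamma<1/302$, it is NP-hard to decide whether a $3$-regular graph with $156N$ edges has maximum cut above $(152-\gamma)N$ or below $(151+\gamma)N$.*

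*Proof of Theorem 3.1.* By Theorem 3.2 with $\gamma=1/1000$, it is NP-hard to distinguish $\rho(H)\ge0.974$ from $\rho(H)\le0.968$. Map $H$ to its complement $G$. Lemmas 3.3 and 3.4 below give the following.

- **(completeness)** If $\rho(H)\ge0.974$, then $(n-4)\,\mathsf{OPT}_2\ge0.922$.
- **(soundness)** If $\rho(H)\le0.968$, then $(n-4)\,\mathsf{OPT}\le0.968\cdot0.936<0.9061$.

The theorem follows, since $\mathsf{OPT}_2\le\mathsf{OPT}_k\le\mathsf{OPT}$ and $0.922/0.9061>1.017$. ∎

### 3.1. Proof of Completeness

**Lemma 3.3.** $(n-4)\,\mathsf{OPT}_2\ge3\rho(H)-2$.

*Proof.* Apply (2) to both sides of a maximum cut, drop the squares, and add. ∎

### 3.2. Proof of Soundness

**Lemma 3.4.** *If $\rho(H)\le\rho$ and $\rho\ge3/4$, then $(n-4)\,\mathsf{OPT}\le\rho(2\rho-1)$.*

*Proof.* Let $|C|=tn$ and $r=r(C)$. Each node on the smaller side of the cut meets at most three cut edges, so $r\le2\min\{t,1-t\}=1-|1-2t|$. By (2),

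$$
2(n-4)\,\mathsf M(C)\le3r-2+2(1-r)^2=r(2r-1).
$$

Now let $\mathcal S=\{C_1,C_2,\dots\}$ be any partition, and put $r_i=r(C_i)\le\rho$. Adding these bounds and discarding the non-positive terms gives

$$
2(n-4)\,\mathsf M(\mathcal S)\le\rho\sum_{i:\ r_i>1/2}(2r_i-1).
$$

It remains to show that the last sum is at most $2(2\rho-1)$. This is immediate if it has at most two terms. Otherwise, note that $\sum_ir_i\le2$, because an edge leaves at most two clusters. The sum is then at most $4-3=1\le2(2\rho-1)$. ∎

This completes the proof of Theorem 3.1. With $\rho=\rho(H)=1-\eta$, the two lemmas give (1).

## 4. Logarithmic Approximation for Sparse Graphs

The other headline result of [5] is a randomized logarithmic approximation, proved there separately for regular graphs and for weighted graphs. We keep its plan of combining a combinatorial lower bound with the rounding of Charikar and Wirth [4]. A single maximal matching supplies the lower bound in both cases. Keeping that matching as a candidate output absorbs all the error terms.

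Let the edges have non-negative weights, scaled as in [5] so that their total $m$ equals $|E|$. Now $a_{u,v}$ and $d_v$ denote weights and weighted degrees. Put $\Delta=\max_vd_v$, and note that $\Delta\ge1$.

**Theorem 4.1.** *If $m\ge16\Delta^2$, then a randomized polynomial-time algorithm finds a clustering of expected modularity at least $\mathsf{OPT}/(10\ln(2\Delta)+48)$.*

This covers both parts of [5, Theorem 4.5].

- For unweighted $d$-regular graphs, the hypothesis reads $d\le n/32$. This follows from $d<n/(2\ln n)$, except for finitely many graphs, which can be solved exactly.
- For weighted graphs without isolated nodes ([5] assumes connectivity), we have $m\ge n/2$. The hypothesis then follows from $\Delta<n^{1/5}/(16\ln n)$.

*Proof.* We construct two clusterings and return the better one.

**A clustering from a matching.** Call an edge *heavy* if its weight is at least $1/2$. The heavy edges have total weight at least $m/2$. Take a maximal matching of heavy edges. Its endpoints meet every heavy edge, so it has at least $m/(4\Delta)$ edges and weight at least $m/(8\Delta)$.

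Let $\mathcal S_1$ consist of the matched pairs and the remaining single nodes. The degree sums $D_C$ of its clusters are at most $2\Delta$ each and add up to $2m$. Therefore

$$
\mathsf M(\mathcal S_1)\ge\frac1{8\Delta}-\sum_{C\in\mathcal S_1}\Big(\frac{D_C}{2m}\Big)^2\ge\frac1{8\Delta}-\frac\Delta m\ge\frac1{16\Delta}. \tag{4}
$$

**A clustering from a semidefinite program.** Let $W$ have entries $w_{u,v}=(a_{u,v}-d_ud_v/2m)/2m$. Then

$$
\sum_{u,v}w_{u,v}=0,\qquad\sum_{u,v}|w_{u,v}|\le2,\qquad\sum_u|w_{u,u}|\le\frac{\Delta}{2m}.
$$

The maximum of $\sum_{u,v}w_{u,v}\langle z_u,z_v\rangle$ over unit vectors $z_u$ is at least $\mathsf{OPT}$, as one sees by assigning orthonormal vectors to the optimal clusters. Compute unit vectors of value at least $\mathsf{OPT}-1/\Delta$.

Let $g$ be a standard Gaussian vector and $g_u=\langle g,z_u\rangle$, so that $\mathbb E[g_ug_v]=\langle z_u,z_v\rangle$. Put $T=2\sqrt{\ln(2\Delta)}$, and let $y_u$ be the point of $[-T,T]$ nearest to $g_u$. With $\varphi$ denoting the standard normal density,

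$$
\mathbb E(g_u-y_u)^2=2\int_0^\infty s^2\varphi(s+T)\,ds\le e^{-T^2/2}=\frac1{(2\Delta)^2}.
$$

Write $g_ug_v-y_uy_v=(g_u-y_u)g_v+y_u(g_v-y_v)$. The Cauchy–Schwarz inequality gives $\mathbb E|g_ug_v-y_uy_v|\le1/\Delta$. Hence $\mathbb E[y^{\mathsf T}Wy]\ge\mathsf{OPT}-3/\Delta$.

Given $y$, choose independent signs $x_u\in\{-1,1\}$ with means $y_u/T$, and let $\mathcal S_2$ be the partition by sign. Since the entries of $W$ sum to zero, $2\mathsf M(\mathcal S_2)=x^{\mathsf T}Wx$. The conditional mean of $x_ux_v$ equals $y_uy_v/T^2$ for $u\ne v$, and differs from it by at most $1$ for $u=v$. Thus

$$
2\,\mathbb E\,\mathsf M(\mathcal S_2)\ge\frac{\mathsf{OPT}-3/\Delta}{T^2}-\frac\Delta{2m}. \tag{5}
$$

**Combining the two.** Let $\beta=\mathbb E\max\{\mathsf M(\mathcal S_1),\mathsf M(\mathcal S_2)\}$. By (4), we have $3/\Delta\le48\beta$ and $\Delta/(2m)\le1/(32\Delta)\le\beta/2$. Now (5) gives $\mathsf{OPT}\le(\frac52T^2+48)\beta$, as claimed. ∎

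## 5. Other Results: Any Constant Gap Suffices

The constants in Theorem 3.2 affect only the value of $\varepsilon$. By the next proposition, hardness within *some* factor $1+\varepsilon$ already follows from the APX-hardness of MAX-CUT on $3$-regular graphs [1].

**Proposition 5.1.** *Fix an integer $L\ge4$. Suppose that $k$-clustering on $(n-4)$-regular graphs has a polynomial-time $(1+L^{-2})$-approximation. Then, for $3$-regular $H$, the value $\rho(H)$ can be computed within additive error $1/L$ in polynomial time.*

*Proof.* Let $H$ have $n$ nodes, and put $\eta=1-\rho(H)$. Form the disjoint union of six copies of $H$ and $(L-1)n$ copies of $K_{3,3}$. This graph is $3$-regular on $6Ln$ nodes, and its maximum cut misses a fraction $\eta/L\le1/4$ of the edges.

Run the algorithm on its complement, and let $Z$ be $6Ln-4$ times the modularity obtained. The upper bound in (1) is at most $1$, so the approximation loses at most $L^{-2}$ on this scale. By (1),

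$$
-\frac1{L^2}\le Z-\Big(1-\frac{3\eta}L\Big)\le\frac2{L^2}.
$$

Hence $L(1-Z)/3$ is within $1/L$ of $\eta$. ∎
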